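# Expected Hypervolume Improvement Nearly Matches the Optimal μ-Distributions of Gaussian Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract** Multicriteria Bayesian global optimization models the objective functions as independent Gaussian random fields and evaluates them where the expected hypervolume improvement (EHVI) is largest. We compare this algorithm, under its own model with known hyperparameters and exact evaluations, with the best set of $k$ points chosen in full knowledge of the objectives. After $k\cdot\mathrm{polylog}(k/\varepsilon)$ evaluations, its expected hypervolume gap is at most $1+1/\log(k/\varepsilon)$ times that of the best set, plus $\varepsilon$. We prove this for Matérn, power exponential and Gaussian correlation functions and their products, when the objectives share their smoothness and any Gaussian factor. For four or more objectives, some products that mix differentiable and non-differentiable coordinates are excluded. Without this exclusion, the expected gap after $n$ evaluations of $m\ge2$ objectives is $O(n^{-1/(m-1)}\log^Cn)$. Dimension and smoothness affect only $C$ and the implied constant.

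## Introduction

Bayesian global optimization (BGO) goes back to Mockus, Tiesis and Žilinskas [19]. It regards the objective function as random and seeks a strategy with small expected final error. The optimal strategy is an intractable dynamic program, so in practice one looks a single step ahead. Emmerich, Yang, Deutz, Wang and Fonseca [13] describe the multicriteria version, which maximizes the EHVI. They give an optimal algorithm for computing this criterion for two objectives, observe that few evaluations already give a good approximation to the Pareto front, and ask for a deeper theory.

The basic theoretical question is how many evaluations the method wastes. It has two handicaps: it does not know the objectives, and it does not plan. A benchmark with neither handicap is the *optimal $\mu$-distribution* [2], the set of a given size $k$ with the largest hypervolume. No strategy with $k$ evaluations can beat it on any realization.

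We show that, under the model assumptions of Theorem 1, the two handicaps together cost only a polylogarithmic factor in the budget. The theorem covers rough fields too, where the proof needs no knowledge of how fast the benchmark converges.

The next three sections fix the model, the benchmark and the algorithm. Section "Comparison with the Optimal μ-Distribution" reviews earlier work and states the results. Section "Details of the Proof" proves them. Sections "Application Notes and Further Reading" and "Summary and Outlook" discuss their use and their limits.

## Bayesian Global Optimization

Let $\mathscr X=[0,1]^d$. Split the coordinates into blocks $x=(x^0,x^1,\dots,x^p)$ of dimensions $d_0,\dots,d_p$, where $d_0=0$ or $p=0$ is allowed. For positive $\theta_i$ and $\nu_b$ put
$$S(\omega)=\exp\Big(-\sum_{i=1}^{d_0}\frac{(\omega^0_i)^2}{4\theta_i}\Big)\prod_{b=1}^p\big(1+|\omega^b|^2\big)^{-\nu_b-d_b/2}.$$

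**Assumption (A).** The objectives $F=(F_1,\dots,F_m)$ are independent stationary Gaussian random fields with continuous paths and known law. Each has a spectral density lying between two positive multiples of $S$. Evaluations are exact.

A coordinate is *smooth* if it lies in block $0$ or in a block with $\nu_b>1$. Let $d_s$ be the number of smooth coordinates.

A *design* chooses each point as a measurable function of the earlier observations and an independent random seed. Write $P_t$ and $E_t$ for conditioning on the seed and the first $t$ evaluations, together called the *data*. Under $P_t$ we have $F=\mu+R$. Here $\mu$ is the conditional mean, and the $R_j$ are independent centered Gaussian fields, distributed as the kriging residuals for the chosen points [3].

Let $\sigma_j(x)$ be the standard deviation of $R_j(x)$ and let $\sigma=\max_j\sigma_j$. A kriging variance is the minimal variance of a linear prediction error. Hence (A) gives $\sigma_j\ge c\,\sigma$, with $c>0$ independent of the data.

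## Multicriteria Optimization

All objectives are minimized. Inequalities between vectors are componentwise, $\mathbf 1=(1,\dots,1)$, and $\lambda$ is Lebesgue measure on $\mathbb R^m$. Fix a reference point $r$. A set $Y$ dominates the region $D(Y)=\bigcup_{y\in Y}[y,r]$, whose volume is the hypervolume indicator. A vector $u$ is *attained* if $F(x)\le u$ for some $x\in\mathscr X$.

Let $Y_t$ be the set of the first $t$ observed objective vectors. The *hypervolume gaps* of the design and of the optimal $\mu$-distribution of size $k$ are
$$G_t=\lambda\big(D(F(\mathscr X))\setminus D(Y_t)\big),\qquad G_k^*=\min_{A\subset\mathscr X,\ |A|\le k}\lambda\big(D(F(\mathscr X))\setminus D(F(A))\big).$$
The minimizing set may depend on all of $F$. Every design has $G_k\ge G_k^*$.

## Expected Hypervolume Improvement

The improvement of $y$ over $Y$ is $I(y,Y)=\lambda([y,r]\setminus D(Y))$. Put $I_t(y)=I(y,Y_t)$. The EHVI at $x$ is $E_tI_t(F(x))$, and its supremum over $\mathscr X$ is denoted by $\delta_t$.

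The *EHVI algorithm* starts with a fixed number $n_0$ of arbitrary evaluations. It then always evaluates a point whose EHVI is at least $\alpha\delta_t$, for a fixed $\alpha\in(0,1]$. With $g_t=EG_t$ this gives
$$g_t-g_{t+1}\ge\alpha\,E\delta_t\qquad(t\ge n_0).\tag{1}$$

## Comparison with the Optimal μ-Distribution

### State of the Art

For one objective, Vazquez and Bect [21] proved consistency of the expected improvement algorithm for a class of fixed priors. Bull [7] obtained worst-case rates in reproducing kernel Hilbert spaces. The minimax rate $n^{-\nu/d}$ for Matérn kernels has since been established (arXiv:2607.29245; see the account in [22]). Under the Wiener measure, specially designed algorithms converge faster than any power of $n$ [8, 16]. The analysis in [16] rests on the scarcity of near-optimal points, an idea that we also use.

For several objectives, Golovin and Zhang [15] bound the hypervolume regret of methods based on random scalarizations. Recent theory of the EHVI itself concerns computation and monotonicity [10, 12]. We know of no earlier comparison of the EHVI algorithm with the optimal strategy or with the optimal $\mu$-distribution.

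For *known* objectives, greedy selection comes within $\varepsilon$ of the best $k$-set after $O(k\log(1/\varepsilon))$ steps, by submodularity [20]. Submodularity also applies within one batch of EHVI candidates [9]. These arguments do not extend directly to a sequential run, because the best set depends on unobserved values. Adaptive submodularity [14] fails as well, since an observation can increase the EHVI elsewhere.

### Main Results

Constants may depend on the model, on $r$, and on $\alpha$ and $n_0$.

**Theorem 1.** *Assume (A) and one of the following:*

1. *$m\le3$;*
2. *$d_s=0$;*
3. *$d_s\ge\min\{d,m-1\}$.*

*There is a constant $C$ such that for all $k\ge1$ and $0<\varepsilon\le1/3$, with $\ell=\log(k/\varepsilon)$, the EHVI algorithm satisfies*
$$EG_n\le\Big(1+\frac1\ell\Big)EG_k^*+\varepsilon\qquad\text{whenever } n\ge Ck\,\ell^{C}.$$

In particular, in these cases, if any strategy reaches expected gap $\varepsilon$ with $k$ evaluations, the EHVI algorithm reaches $3\varepsilon$ with $k\cdot\mathrm{polylog}(k/\varepsilon)$ evaluations.

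**Theorem 2.** *Assume (A) and $m\ge2$.*

*(a) The EHVI algorithm satisfies $EG_n\le C(\log n)^C\,n^{-1/(m-1)}$ for $n\ge2$.*

*(b) If $d_s=d$, it also satisfies $EG_n\le Cn^{-1/d}$.*

*(c) If $d_*=\min\{d_s,m-1\}\ge1$, then $EG_k^*\ge c\,k^{-1/d_*}$ with $c>0$.*

*Example 1.* A Matérn correlation of any smoothness is a single block, and each objective may have its own length scales. Then $d_s\in\{0,d\}$, so Theorem 1 holds for all $m$ and $d$. For smoothness $5/2$ and two objectives, $EG_n$ lies between $c/n$ and $C(\log n)^C/n$ in every dimension.

*Example 2.* The family $\exp(-\sum_i\theta_i|u_i-v_i|^{q_i})$ of [13] satisfies (A). Coordinates with $q_i=2$ form block $0$. Every other coordinate is a block with $\nu=q_i/2$, because a symmetric $q$-stable density is comparable to $(1+\omega^2)^{-(1+q)/2}$. Theorem 1 covers the whole family for $m\le3$. It covers every $m$ if all $q_i<2$ or all $q_i=2$.

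## Details of the Proof

The proof first compares the conditional probability that *some* point attains a target with the probability that the *best single* point does (Theorem 3). It then shows that unlikely large improvements, which a one-step criterion undervalues, contribute little to the gap (Theorem 4).

### Notation and Elementary Estimates

After an affine change of the objectives and of $r$, each $F_j$ has mean $0$ and variance $1$. Throughout, $L\ge L_0$ is a large parameter. Positive constants $c,C$ may change from line to line. They never depend on $L$, $k$, $t$, the design or the data.

A quantity is *negligible*, written $\mathrm{negl}$, if it is at most $e^{-cL^2}$. It stays negligible when multiplied by $e^{CL}$. Since $G_t\le\prod_j(|r_j|+\|F\|_\infty)$, the Cauchy–Schwarz inequality shows that events of negligible probability contribute negligibly to $EG_t$.

| Symbol | Description |
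|---|---|
| $s$ | A *level*: one of $1,\frac12,\frac14,\dots,s_*$ |
| $s_*,\ \eta$ | The largest power of two not exceeding $e^{-4L}$, and $\eta=Ls_*$ |
| $M$ | $L^{2p+1}$ |
| $a_t(u)$ | $P_t(u\text{ is attained})$, the attainment function [5, 17] |
| $\pi_t(u)$ | $\sup_xP_t(F(x)\le u)$ |
| $\beta(z,Y)$ | $\sup\{\lambda([z,u]):u\in[z,r]\setminus D(Y)\}$, with $\sup\emptyset=0$ |
| $\beta_t(z)$ | $\beta(z,Y_t)$ |

A point $x$ *has level* $s$ if $s/2<\sigma(x)\le s$. We use two Gaussian estimates.

**(G1)** Let $\Xi$ be a continuous centered Gaussian process on a subset of $\mathscr X$ or $\mathscr X^2$. Suppose that $\|\Xi(x)-\Xi(x')\|_2\le C|x-x'|^c$ and $\|\Xi(x)\|_2\le\rho$, where $\rho\ge e^{-10L}$. Then $\sup|\Xi|\le L\rho$ except with negligible probability.

Indeed, Dudley's entropy bound gives $E\sup|\Xi|\le C\rho\sqrt L$, and the Borell–TIS inequality gives the tail [1]. The Hölder condition holds for $F_j$ by (A). It holds for $R_j$ because conditioning reduces variances.

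**(G2)** If $x$ has level $s$, $0\le\tau\le3s/L$, and $f\ge0$ is bounded and measurable, then
$$E_tf(F(x)-\tau\mathbf 1)\le C\,E_tf(F(x))+\mathrm{negl}\cdot\sup f .$$
Indeed, the shift is at most $C/L$ standard deviations in each coordinate. The density ratio is therefore bounded within $L$ standard deviations of the mean.

**Lemma 1.** *Let $v\ge e^{-2L}$ and $z\ge-3L\mathbf 1$. If $\beta(z,Y)\le v$, then $I(z,Y)\le L^mv$. Moreover,*
$$\int_{[0,4L]^m}\min\Big\{1,\frac{v}{w_1\cdots w_m}\Big\}\,dw\le L^{m+1}v .$$

*Proof.* The set $\{w\in[0,4L]^m:\prod_jw_j\le v\}$ has volume at most
$$v\big(1+\log_+((4L)^m/v)\big)^{m-1}\le(3L)^{m-1}v.$$
It contains $([z,r]\setminus D(Y))-z$, which gives the first claim. The integral is at most $\int_0^1\min\{(4L)^m,(3L)^{m-1}v/a\}\,da\le L^{m+1}v$. $\square$

We will also use that a box in $[-3L\mathbf 1,r]$ of volume at least $ce^{-2L}$ has all sides at least $e^{-3L}\ge2\eta$.

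### Few Cells Come Close to an Unattained Target

For a level $s$, divide the domain of each block $b\ge1$ into closed cubes of side
$$h_b=1/\lceil(L^4s)^{-1/\nu_b}\rceil.$$
A *cell of level $s$* is a product $Z=[0,1]^{d_0}\times Q_1\times\dots\times Q_p$ of such cubes. We always have $h_b^{\nu_b}\le L^4s$. If $p=0$ or $L^4s\ge1$, there is only one cell. Otherwise $h_b^{\nu_b}\ge cL^4s$. All levels together have at most $e^{CL}$ cells.

Colour the cubes of each block by their grid index modulo $3$. Let $Q^+$ be the open cube with the same center as $Q$ and three times its side. For cubes of one colour the sets $Q^+$ are disjoint, and each cube of the block meets at most one of them.

**Lemma 2.** *Suppose $p\ge1$ and $L^4s<1$, and fix one colour in each block $b\ge1$. For the cubes $Q$ of these colours there are continuous functions $\varphi_Q:\mathscr X\to[0,1]$ with the following properties. If $Q$ belongs to block $b$, then $\varphi_Q(x)\ge1-\frac1{2p}$ for $x^b\in Q$, and $\varphi_Q(x)=0$ for $x^b\notin Q^+$. Moreover, in law,*
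$$F=F'+\Gamma\sum_Q\xi_Q\varphi_Q\mathbf 1,\qquad\Gamma=cL^4s,\tag{2}$$
*where the $\xi_Q$ are independent standard normal variables, independent of the continuous field $F'$.*

*Proof.* For each $b\ge1$ take a smooth $\psi_b$ with values in $[0,1]$, equal to $1$ on $[0,1]^{d_b}$ and compactly supported in $(-1,2)^{d_b}$. Let $\psi_Q$ be its rescaled copy for $Q$. Take $\chi$ with smooth compactly supported Fourier transform and $1-\frac1{2p}\le\chi\le1$ on $[0,1]^{d_0}$. Put
$$\varphi_Q(x)=\chi(x^0)\,\psi_Q(x^b)\prod_{b'\ne0,b}\psi_{b'}(x^{b'}).$$

The norm given by $\|f\|_S^2=\int|\hat f|^2/S$ factorizes over the blocks. In block $b$ it is the Sobolev norm of order $\nu_b+d_b/2$. For integers $N\ge0$, disjointness of the supports gives
$$\Big\|\sum_Qa_Q\psi_Q\Big\|_{H^N}^2\le Ch_b^{d_b-2N}|a|^2 .$$
Hölder's inequality extends this to real orders. Summing over the blocks yields $\|\sum_Qa_Q\varphi_Q\|_S\le C|a|/(L^4s)$.

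Let $\Lambda_1,\dots,\Lambda_m$ be finite linear combinations of point evaluations. Cauchy–Schwarz in the frequency domain gives $|\Lambda_jf|^2\le C\|f\|_S^2\operatorname{Var}(\Lambda_jF_j)$. By duality,
$$\sum_Q\Big(\sum_j\Lambda_j\varphi_Q\Big)^2\le C(L^4s)^{-2}\operatorname{Var}\sum_j\Lambda_jF_j .$$
For small $c$, the covariance of $F$ minus that of the second term in (2) is therefore positive semidefinite. Take $F'$ independent and Gaussian with this covariance. It has a continuous version because $F$ has one. $\square$

The next proof exposes one random coefficient per competitor, in the spirit of the winner-gap arguments of [4].

**Lemma 3.** *There is an event $\Omega$, determined by $F$ and with negligible complement, on which $\|F\|_\infty\le L$ and the following holds. For every level $s$ and every unattained $u\in\mathbb R^m$, the set $\{x:F(x)\le u+L^2s\mathbf 1\}$ meets at most $M$ cells of level $s$.*

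*Proof.* The bound on $\|F\|_\infty$ follows from (G1). Levels with one cell need no argument. For any other level fix $u$, a block $b\ge1$ and a colour. Use (2), and condition on $F'$ and on the coefficients of the other blocks. For each cube $Q$ of this block and colour, the number
$$m_Q=\min_{x:\,x^b\in Q}\ \max_j\,(F_j(x)-u_j)$$
is then a continuous function of $\xi_Q$ alone, increasing with slope at least $\Gamma/2$.

Call $Q$ a *hit* if $m_Q\le0$. Call it a *near miss* if $0<m_Q\le2L^2s$ and $|\xi_Q|\le L$. A hit means $\xi_Q\le z_Q$ for a threshold $z_Q$. A near miss implies $\xi_Q\in(z_Q,z_Q+\rho]\cap[-L,L]$, where $\rho=C/L^2$. If this set is nonempty, its Gaussian measure is at most that of $(z_Q-2\rho,z_Q]$. So a near miss is no more likely than a hit. The number $N$ of near misses therefore satisfies
$$E\big[2^N;\text{ no hit}\big]=\prod_Q\big(1-P(Q\text{ hit})+P(Q\text{ near miss})\big)\le1 .$$
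Also $\max_Q|\xi_Q|\le L$ except with negligible probability. Hence it has negligible probability that $u$ is unattained and that at least $L^2$ of these cubes have $m_Q\le2L^2s$.

Take a union bound over levels, blocks, colours and $u\in s\mathbb Z^m\cap[-2L,2L]^m$. For every such unattained $u$, the set $\{F\le u+2L^2s\mathbf 1\}$ then meets at most $3^dL^{2p}\le M$ cells.

For a general unattained $u$ we may assume $u\ge-(L+1)\mathbf 1$, since otherwise the set in the lemma is empty. Replace coordinates larger than $L$ by $L$, and round down to the grid. $\square$

### One Cell Behaves Like Few Points

For a cell $Z$ of level $s$, let $Z^\circ$ be the set of its points that have level $s$. This set depends on the data. Divide each side of $Z$ in block $b\ge1$ into $\lceil L^{7/\nu_b}\rceil$ equal parts. This produces at most $L^C$ *subcells*, whose sides $h'_b$ satisfy $(h_b')^{\nu_b}\le s/L^3$.

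**Lemma 4.** *Given the data, $Z^\circ$ can be partitioned into at most $L^C$ pieces such that $\|R_j(x)-R_j(x')\|_2\le s/L^2$ for all $j$ and all $x,x'$ in the same piece.*

*Proof.* It suffices to treat one $j$ and one subcell. The variable $R_j(x)$ is the image of the function $\omega\mapsto e^{i\omega\cdot x}$ in $L^2(S)$ under a real-linear map of norm at most $C$. We approximate this function by a polynomial in $x$, block by block, with the origin moved to a corner of the subcell.

In block $b\ge1$, fix an integer $N>\nu_b$. Use the Taylor polynomial of degree $N-1$ for $|\omega^b|\le1/h_b'$, and zero elsewhere. The squared error is at most
$$C\int\min\{1,|\omega^b|h_b'\}^{2N}(1+|\omega^b|^2)^{-\nu_b-d_b/2}\,d\omega^b\le C(h_b')^{2\nu_b}.$$
In block $0$, use the Taylor polynomial of degree $N-1$ with $N=\lceil L\rceil$. Its error is at most $(C/\sqrt N)^N\le s/L^3$.

Multiplying the approximations and applying the linear map gives a polynomial map $\Pi$ of degree at most $CL$, with values in a finite-dimensional Hilbert space, such that
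$$\|R_j(x)-\Pi(x)\|_2\le Cs/L^3$$
on the subcell. At its points in $Z^\circ$ we have $\|\Pi(x)\|_2\le2s$.

Suppose that $N_1\ge2$ such points have images under $\Pi$ at mutual distances at least $s/(4L^2)$. We bound $N_1$ by Dudley's packing argument [11]. Scale the images into the unit ball. An affine hyperplane with independent standard normal coefficients strictly separates a given pair with probability at least $c/L^2$. So there are $N_2\le CL^2\log N_1$ hyperplanes, with $N_2\ge d$, that avoid all the images and separate every pair.

Composing their equations with $\Pi$ gives $N_2$ polynomials in $d$ variables with at least $N_1$ strict sign patterns. Warren's theorem [23] bounds the number of such patterns by $(4e\Delta N_2/d)^d$ for degree at most $\Delta$. Hence $N_1\le(CL^3\log N_1)^d$, and so $N_1\le L^C$. Choose a maximal separated family and assign each point to a member with nearest image. This is the required partition. $\square$

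**Lemma 5.** *For every cell $Z$ and every $u$,*
$$P_t\big(\exists x\in Z^\circ:F(x)\le u\big)\le L^C\pi_t(u)+\mathrm{negl}.$$

*Proof.* Consider one piece from Lemma 4 and a point $x_0$ in it. By (G1), except with negligible probability, $|R(x_0)|_\infty\le Ls$ and $|R(x)-R(x_0)|_\infty\le s/L$ throughout the piece.

Cover $[-Ls,Ls]^m$ by at most $L^C$ cubes $[w,w+(s/L)\mathbf 1]$. For each $w$ choose, if one exists, a point $x_w$ of the piece with $\mu(x_w)+w-(s/L)\mathbf 1\le u$. These choices depend only on the data.

Suppose that a point of the piece has $F(x)\le u$ and that $R(x_0)$ lies in the cube of $w$. Then $x_w$ exists, and
$$F(x_w)\le\mu(x_w)+w+(2s/L)\mathbf 1\le u+(3s/L)\mathbf 1 .$$
By (G2), the event $F(x_w)\le u+(3s/L)\mathbf 1$ has probability at most $C\pi_t(u)+\mathrm{negl}$. Sum over $w$ and over the pieces. $\square$

### The Attainment Function

Call the data *typical* if $P_t(\Omega)\ge9/10$. By Markov's inequality, atypical data have negligible probability. Let $\Omega_t$ be the event that $|R(x)|_\infty\le Ls$ for every level $s$ and every $x$ with $\sigma(x)\le s$. By (G1), $P_t(\Omega_t^c)$ is negligible.

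**Theorem 3.** *Assume (A) and $L\ge L_0$. For every design, every $t$, typical data and every $u\in\mathbb R^m$,*
$$a_t(u-\eta\mathbf 1)\le L^C\pi_t(u)+\mathrm{negl}.$$

*Proof.* Let $B\le L^C$ be the product of the number of levels, of $M$, and of the factor in Lemma 5. We may assume $\pi_t(u)<1/(10B)$, since otherwise the claim is trivial. Then no $x$ has $\mu(x)\le u$, because such a point would give $\pi_t(u)\ge2^{-m}$.

Call a cell of level $s$ *live* if it contains a point with $\sigma(x)\le s$ and $\mu(x)\le u+Ls\mathbf 1$. This depends only on the data. We prove by downward induction that every level has at most $M$ live cells.

Suppose this holds for all levels larger than $s$, which is vacuous for $s=1$. On $\Omega_t$, a point with $F(x)\le u-Ls\mathbf 1$ must have $\sigma(x)>s$, since otherwise $\mu(x)\le u$. It therefore lies in $Z^\circ$ for a live cell $Z$ of a larger level. Lemma 5 gives
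$$a_t(u-Ls\mathbf 1)\le B\pi_t(u)+\mathrm{negl}\le\tfrac12.\tag{3}$$

So, with positive conditional probability, $\Omega$ and $\Omega_t$ both hold and $u-Ls\mathbf 1$ is unattained. For such a realization, every live cell of level $s$ meets $\{F\le u+2Ls\mathbf 1\}$. Since $3L\le L^2$, Lemma 3 bounds their number by $M$. This completes the induction, and (3) with $s=s_*$ is the claim. $\square$

From now on, $\delta$ denotes the smallest power of two that is at least $\max\{\delta_t,e^{-2L}\}$.

**Corollary 1.** *For typical data and $u\ge-3L\mathbf 1$,*
$$a_t(u)\,\beta_t(u)\le L^C\delta.\tag{4}$$

*Proof.* We may assume $\beta_t(u)>\delta$. Take $u'\in[u,r]\setminus D(Y_t)$ with $\lambda([u,u'])\ge\beta_t(u)/2$. The sides of this box are at least $2\eta$, so $I_t(u+\eta\mathbf 1)\ge2^{-m-1}\beta_t(u)$. Markov's inequality gives $\pi_t(u+\eta\mathbf 1)\le2^{m+1}\delta/\beta_t(u)$. Apply Theorem 3. The negligible term is absorbed because $\delta\ge e^{-2L}$. $\square$

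### Proof of Theorem 2

*(a)* Consider a line parallel to $\mathbf 1$. It meets $[-L\mathbf 1,r]\setminus D(Y_t)$ in an interval. A point that lies $\tau\mathbf 1$ below the upper end of the interval has $\beta_t\ge\tau^m$. For typical data, (4) bounds the integral of $a_t$ over the interval by
$$C\int_0^\infty\min\{1,L^C\delta/\tau^m\}\,d\tau\le L^C\delta^{1/m}.$$
Integrate over the lines, take expectations and apply Jensen's inequality. Atypical data and $\Omega^c$ contribute negligibly, so
$$g_t^m\le L^C(E\delta_t+e^{-2L}).$$

Take $n$ large and $L=2\log n$. We may assume $g_n\ge n^{-1/(m-1)}$. Then $g_t^m\ge n^{-2}$ for $t\le n$, whereas $e^{-2L}=n^{-4}$. By (1), $g_t-g_{t+1}\ge L^{-C}g_t^m$ for $n_0\le t<n$. Convexity gives $g_{t+1}^{1-m}-g_t^{1-m}\ge L^{-C}$. Summation proves (a).

*(b)* The paths are continuously differentiable, and their $C^1$ norm has all moments. Take a grid of mesh $h\le1$. If $u$ is attained, then a grid point attains $u+Ch\|F\|_{C^1}\mathbf 1$. So the expected gap of the grid is at most $Ch$. Each grid point has EHVI at most $\delta_t$, whence
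$$g_t\le Ch+Ch^{-d}E\delta_t .$$
The choice $h=cg_t$ gives $E\delta_t\ge cg_t^{d+1}$. Conclude as in (a).

*(c)* Let $x_1,\dots,x_{d_*}$ be smooth coordinates. For this part, translate objective space so that $r=3\cdot\mathbf 1$. Consider the map
$$f(x)=\big(x_1,\dots,x_{d_*},\,-x_1-\dots-x_{d_*},\,0,\dots,0\big).$$
Fix a small $\gamma>0$. With positive probability, $F-f$ and its partial derivatives in these coordinates are uniformly bounded by $\gamma$. Indeed, by (A) these derivatives exist and are continuous. The support of a centered Gaussian measure is the closure of its Cameron–Martin space [6]. That space contains the functions with smooth compactly supported Fourier transform, and these approximate every affine function in $C^1(\mathscr X)$.

Work on this event. For $u\in J=[\frac13,\frac23]^{d_*}$ put
$$\phi(u)=\min\{F_{d_*+1}(x):F_j(x)\le u_j\text{ for all }j\le d_*\}.$$
A minimizer satisfies $x_j\le u_j+\gamma$. Comparison with the feasible choice $x_j=u_j-\gamma$ then shows that $|x_j-u_j|\le C\gamma$ for all $j\le d_*$.

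Let $e_i$ be the unit vectors. Move the minimizer in the direction $\frac34e_i-2\gamma(e_1+\dots+e_{d_*})$ for a time $\tau\le\frac13$. It stays in $\mathscr X$. The objective $F_i$ increases by at most $\tau$, the other $F_j$ with $j\le d_*$ do not increase, and $F_{d_*+1}$ decreases by at least $\tau/2$. Hence
$$\phi(u')-\phi(u)\ge\tfrac12|u-u'|_1\qquad(u'\le u\text{ in }J).\tag{5}$$

For a set $A$ of at most $k$ points, define $\phi_A$ by the same minimum over $A$, with $\min\emptyset=\infty$. Restricting the remaining objectives to $[2,3]$ shows that the gap of $A$ is at least $\int_J\min\{\phi_A-\phi,1\}$.

For $x\in A$, let $u^x$ be the componentwise maximum of $(F_1,\dots,F_{d_*})(x)$ and the lower corner of $J$. If $x$ realizes $\phi_A(u)$, then $u^x\le u$ and $\phi(u^x)\le\phi_A(u)$. By (5), $\phi_A(u)-\phi(u)\ge\frac12|u-u^x|_1$. At least half of $J$ is at distance $ck^{-1/d_*}$ or more from all the points $u^x$. So $G_k^*\ge ck^{-1/d_*}$ on this event. $\square$

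### A One-Step Inequality

**Theorem 4.** *Assume (A), and that $m\le3$ or $d_s=0$. For $L\ge L_0$, every design, every $t$ and every $k\ge1$,*
$$EG_t\le\Big(1+\frac1L\Big)EG_k^*+kL^C\big(E\delta_t+e^{-2L}\big).$$

*Proof.* Let $K=L^\kappa$, where $\kappa$ is a large constant, and put $v=K\delta$. Define
$$U=\lambda\{u:\ u\text{ is attained and }\beta_t(u)>v\}\le G_t .$$
We first show that, on $\Omega$,
$$G_t\le G_k^*+2^{m+1}L^m(kv+U).\tag{6}$$

List the objective vectors of an optimal set as $y^1,\dots,y^k$. Put $Y^i=Y_t\cup\{y^1,\dots,y^{i-1}\}$ and $\beta^i=\beta(y^i,Y^i)$. By Lemma 1,
$$G_t\le G_k^*+\sum_iI(y^i,Y^i)\le G_k^*+L^m\sum_i\max\{\beta^i,v\}.$$
Whenever $\beta^i>2^{m+1}v$, choose $u^i\in[y^i,r]\setminus D(Y^i)$ with $\lambda([y^i,u^i])\ge\beta^i/2$. These boxes are disjoint. The part $[y^i,(y^i+u^i)/2]$ has volume at least $2^{-m-1}\beta^i$ and consists of attained points with $\beta_t>v$. So these $\beta^i$ sum to at most $2^{m+1}U$, which proves (6).

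Call the data *regular* if they are typical and $\delta\le1$. The next two subsections prove that
$$E[U;\text{ regular}]\le L^{C_1}\Big(k\,E\delta+\frac{EG_k^*+EG_t}{K}\Big),\tag{7}$$
where $C_1$ does not depend on $\kappa$.

If $\delta>1$, then $G_t\le(2L)^m\delta$ on $\Omega$. Atypical data and $\Omega^c$ contribute negligibly. For $\kappa\ge C_1+m+3$, inequalities (6) and (7) therefore give
$$(1-L^{-2})\,EG_t\le(1+L^{-2})\,EG_k^*+kL^CE\delta .$$
Since $\delta\le2(\delta_t+e^{-2L})$, the theorem follows. $\square$

### Proof of (7) for at Most Three Objectives

Fix regular data, so that $Y_t\subset[-L,L]^m$. Build a set $T\subset Y_t$, starting from the empty set. As long as
$$\beta^{\max}=\max_{y\in Y_t}\beta(y,T)>2^{-m-1}v,$$
take a maximizer $y^i$, record $u^i\in[y^i,r]\setminus D(T)$ with $\lambda([y^i,u^i])\ge\beta^{\max}/2$, and add $y^i$ to $T$. The final set depends only on the data.

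*Bounding $U$ by $|T|$.* Let $\beta_t(u)>v$, so that also $\beta(u,T)>v$. Take $u'\in[u,r]\setminus D(T)$ with $\lambda([u,u'])\ge\beta(u,T)/2$. The midpoint of this box is not in $D(Y_t)$, since otherwise the construction of $T$ would not have stopped. Hence $\beta_t(u)\ge2^{-m-1}\beta(u,T)$.

For $m\le3$, the region $\{u<r\}\setminus D(T)$ is a union of at most $2|T|+1$ open orthants $\{u<z\}$, one for each local upper bound $z$ [18]. On such an orthant $\beta(u,T)\ge\prod_j(z_j-u_j)$. By (4) and Lemma 1,
$$E_t[U;\Omega]\le L^C(|T|+1)\,\delta.\tag{8}$$

*Bounding $|T|$.* Group the indices $i$ by the vector $\zeta$ of powers of two with $\zeta_j\le u^i_j-y_j^i<2\zeta_j$. There are at most $(CL)^m$ groups. Fix one and put $V=\prod_j\zeta_j\ge cv$.

For $i<i'$ in the group we have $y^i\not\le u^{i'}$. Thus $y^i_j-y^{i'}_j>\zeta_j$ for some $j$. Consequently, the translates by the $y^i$ of any fixed box with sides at most $\zeta$ are disjoint.

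Let $A$ be an optimal $k$-set and put $\gamma=8^{m+1}$. Each index of the group falls into one of three cases.

1. No $y\in F(A)$ satisfies $y\le y^i+\zeta/2$. Then $[y^i,y^i+\zeta/2]$ belongs to the gap of $A$. There are at most $2^mG_k^*/V$ such indices.

2. Some $y\in F(A)$ lies in $[y^i-\gamma\zeta,\,y^i+\zeta/2]$. By the separation of the $y^i$, there are at most $Ck$ such indices.

3. Some $y\in F(A)$ satisfies $y\le y^i+\zeta/2$ and $y_j<y^i_j-\gamma\zeta_j$ for some $j$. Consider the box of all $w$ with
$$w_j-y_j^i\in[-\gamma\zeta_j,\,-(\gamma-1)\zeta_j],\qquad w_l-y^i_l\in[\tfrac12\zeta_l,\tfrac34\zeta_l]\quad(l\ne j).$$
It lies in $[y,r]$. It is also disjoint from $D(Y_t)$. Indeed, if $y'\in Y_t$ and $y'\le w$, then $\lambda([y',u^i])\ge\gamma4^{1-m}V>2^{m+1}V$, which exceeds $\beta^{\max}$ at step $i$. So there are at most $m4^mG_t/V$ such indices.

Altogether,
$$|T|\le L^C\big(k+(G_k^*+G_t)/v\big).$$
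Apply $E_t$, insert the result into (8) and take expectations. Since $v=K\delta$, this gives (7). $\square$

### Proof of (7) Without Smooth Coordinates

For $m\ge4$ the number of local upper bounds can be superlinear, so we count cells instead. A cell of level $s$ is a *$V$-contender* if it contains a point $x$ such that the unattained part of $[F(x)-2Ls\mathbf 1,\,r]$ has volume at least $V$. Let $N_s(V)$ be the number of such cells. It depends on $F$ but not on the design.

The next lemma shows that many contenders force the benchmark to have a large gap.

**Lemma 6.** *For every level $s$, every $k\ge1$ and every fixed $0<V\le e^L$,*
$$V\,E\big(N_s(V)-L^Ck\big)_+\le L^C\,EG_k^*+\mathrm{negl}.$$

*Proof.* We may assume that there is more than one cell. Fix one colour in each block, and let $N'$ count the contenders all of whose cubes have these colours. There are at most $3^d$ choices of colours, so it suffices to treat $N'$.

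Use (2) and put $\tau=4Ls$. Independently for each $Q$, with probability $1/(2pM)$, propose to move $\xi_Q$ by $\pm\tau/\Gamma$ with a fair sign. Accept by the Metropolis rule for the standard normal density. The resulting field $\tilde F$ has the same law as $F$, and $\|\tilde F-F\|_\infty\le p\tau$.

Condition on $F'$ and on the original coefficients. Except with negligible probability, $\Omega$ holds and all $|\xi_Q|\le L$; assume this. Since $\tau/\Gamma\le C/L^3$, each proposal is accepted with probability at least $1/2$.

Let $Z$ be one of the $N'$ contenders, with its point $x$. Let $Z^+$ be obtained by replacing each of its cubes $Q$ by $Q^+$. Choose a set $W_Z\subset[F(x)-2Ls\mathbf 1,r]$ of unattained points with volume $V$, and fix $w\in W_Z$.

By Lemma 3, the set $H=\{F\le w+\tau\mathbf 1\}$ meets at most $M$ cells. So at most $pM$ of the functions $\varphi_Q$ are nonzero somewhere on $H$. With probability at least
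$$(8pM)^{-p}\Big(1-\frac1{2pM}\Big)^{pM}\ge L^{-C},$$
the $p$ coefficients belonging to $Z$ move down, and no other coefficient of these functions moves.

In that case put $\tilde w=w-(p-1)\tau\mathbf 1$. Then
$$\tilde F(x)\le F(x)-(p-\tfrac12)\tau\mathbf 1\le\tilde w .$$
Conversely, suppose $\tilde F(x')\le\tilde w$. Then $x'\in H$. If $x'\notin Z^+$, at most $p-1$ of the moved functions are nonzero at $x'$. This would give $F(x')\le w$, although $w$ is unattained. So $\tilde F$ attains $\tilde w$, and does so only from $Z^+$.

Let $V_Z\le V$ be the volume of those points of $W_Z-(p-1)\tau\mathbf 1$ that $\tilde F$ attains from $Z^+$ and from nowhere else. By Fubini's theorem, its conditional expectation is at least $L^{-C}V$.

The sets $Z^+$ are disjoint, so these exclusive regions are disjoint too. A set of $k$ points meets at most $k$ of the $Z^+$. Therefore $G_k^*(\tilde F)\ge\sum_ZV_Z-kV$. The conditional expectation of $G_k^*(\tilde F)$ is thus at least $V(L^{-C}N'-k)_+$. Take expectations, using $VN'\le e^{CL}$ on the excluded event. $\square$

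Now let $d_s=0$ and fix regular data. Call a cell of level $s$ *dangerous* if it contains a point with $\sigma(x)\le s$ for which $z=\mu(x)-Ls\mathbf 1$ satisfies $z\ge-3L\mathbf 1$ and $\beta_t(z)>v$. Let $N$ be the number of dangerous cells of all levels. It depends only on the data.

*Only dangerous cells contribute to $U$.* Work on $\Omega\cap\Omega_t$. If $F(x)\le u$ and $\beta_t(u)>v$, then $\beta_t(F(x))>v$.

Suppose that $\sigma(x)\le s_*$. Then $\mu(x)\le F(x)+\eta\mathbf 1$, and so $I_t(\mu(x))\ge2^{-m}v$. The EHVI at $x$ would be at least $4^{-m}v>\delta$, which is impossible. Thus $x$ has a level $s$. Since $F(x)-2Ls\mathbf 1\le z\le F(x)$, the point $x$ lies in $Z^\circ$ for a dangerous cell $Z$.

*Each cell contributes at most $L^C\delta$.* Here $d_0=0$ and all $\nu_b\le1$. For $x,x'$ in one subcell, the unconditioned field therefore satisfies
$$\|F_j(x)-F_j(x')\|_2^2\le C\sum_b(h_b')^{2\nu_b}\big(1+\log(1/h_b')\big)\le(s/L^2)^2 .$$
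By (G1), on an event $\Omega'$ with negligible complement, $F$ oscillates by at most $s/L$ on every subcell of every level $s$.

In each subcell of $Z$ that meets $Z^\circ$, choose one point $x'\in Z^\circ$, using only the data. On $\Omega'$, the at most $L^C$ boxes $[F(x')-(s/L)\mathbf 1,r]$ cover $D(F(Z^\circ))$. Applying (G2) to $\min\{I_t,(4L)^m\}$ gives $E_t[I_t(F(x')-(s/L)\mathbf 1);\Omega]\le C\delta$. Hence
$$E_t[U;\ \Omega\cap\Omega'\cap\Omega_t]\le L^C\delta N.\tag{9}$$

*Dangerous cells are likely to be contenders.* For a dangerous cell take $u\in[z,r]\setminus D(Y_t)$ with $\lambda([z,u])>v$, and put $w=(z+u)/2$. Then $\beta_t(w)>2^{-m}v$. By (4), $a_t(w)\le2^mL^C/K\le1/4$ for large $\kappa$.

If $w$ is unattained, so is all of $[z,w]$. On $\Omega_t$ the cell is then a $2^{-m}v$-contender. This happens with conditional probability at least $1/2$, so
$$N\le2\sum_sE_tN_s(2^{-m}K\delta).\tag{10}$$

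For regular data, $\delta$ takes one of at most $CL$ fixed values $\delta'$. With the exponent of Lemma 6,
$$\delta\,N_s(2^{-m}K\delta)\le L^Ck\delta+\sum_{\delta'}\delta'\big(N_s(2^{-m}K\delta')-L^Ck\big)_+ .$$
By that lemma, the last sum has expectation at most $L^CEG_k^*/K+\mathrm{negl}$. Together with (9) and (10), this proves (7). $\square$

### Proof of Theorem 1

In cases 1 and 2 take $L=\max\{L_0,\ell\}$, and let $C_2$ be the exponent in Theorem 4. Put
$$\Delta_t=g_t-(1+1/L)\,EG_k^*-kL^{C_2}e^{-2L}.$$
Theorem 4 and (1) give the recursion familiar from greedy selection [20]:
$$\Delta_{t+1}\le\Big(1-\frac{\alpha}{kL^{C_2}}\Big)\Delta_t\qquad(t\ge n_0).$$
Since $\Delta_{n_0}\le g_0\le C$, we have $\Delta_n\le\varepsilon/2$ for $n\ge CkL^{C_2+1}$. Also $kL^{C_2}e^{-2L}\le\varepsilon/2$, because $e^{-L}\le\varepsilon/k$. This proves the claim.

In case 3 we may assume $m\ge4$. Then $d_*=\min\{d,m-1\}$. Parts (a) and (b) of Theorem 2 give $g_n\le C(\log n)^Cn^{-1/d_*}$. For $n=\lceil C'k\ell^{C'}\rceil$ with $C'$ large, part (c) shows that this is at most $EG_k^*$. The sequence $g_n$ is nonincreasing, so the bound persists for larger $n$. $\square$

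## Application Notes and Further Reading

The results concern the ordinary EHVI criterion. They need no exploration schedule and no inflated variance, and the algorithm is not told $k$ or $\varepsilon$. Maximizing the criterion within a fixed factor suffices. Its exact computation is treated in [10, 12, 13].

Theorems 3 and 4 hold for arbitrary designs, with constants independent of the number of observations. Under the conditions of Theorem 4, a small maximal EHVI therefore implies, in expectation, that the current approximation is nearly as good as the best set of a corresponding size, however the data were collected.

## Summary and Outlook

Under Assumption (A) and any one of the three conditions of Theorem 1, the EHVI algorithm essentially matches the expected hypervolume of the optimal $\mu$-distribution after a polylogarithmic increase in the budget. In this sense neither lookahead nor complete knowledge of the objectives is worth more than a polylogarithmic factor. For every model in (A) with $m\ge2$, the expected gap is $O(n^{-1/(m-1)})$ up to logarithms.

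Theorem 1 is not proved when $m\ge4$ and $1\le d_s<\min\{d,m-1\}$. The power of the logarithm in our proof is large and grows with the dimension, so the bounds are asymptotic and do not predict performance at small budgets. Finding the right power is left open, as is the extension to estimated hyperparameters.
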